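# A Rank Criterion for Weight-Independent Local Convergence of Gauss-Newton in Orthogonal Distance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal distance regression (ODR) fits a model to data with errors in all variables. Boggs, Byrd and Schnabel proved that the Gauss-Newton method for ODR converges locally with constants independent of a single weight σ, assuming small residuals and nonzero model slope at every data point. We treat an arbitrary set of positive diagonal weight matrices. For a model with locally Lipschitz gradient and full column rank Jacobian, we show that one ball of starting points and one noise level serve for the whole set if and only if certain blocks of rows of the Jacobian have locally constant rank. For analytic models this holds, for all weights at once, at almost every point of full rank. The convergence constants are explicit. For the single weight σ they are also independent of the number of data points, given uniform bounds on the model derivatives, the reciprocal slopes and the normalized conditioning of the design. For twice continuously differentiable models that satisfy the rank condition on a compact set, we determine the exact uniform rate of convergence for bounded data, with no smallness assumption on the residual.

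## 1. Introduction

When a model is fitted to data with errors in every variable, each measurement receives a weight that reflects its accuracy. These weights can differ by many orders of magnitude, and they are often known only roughly. It is therefore useful to know when the fitting algorithm behaves equally well for all of them. In this paper we answer that question for the local convergence of the Gauss-Newton method.

We first state the problem and review what is known. Section 2 writes the Gauss-Newton step as an average of interpolation steps. Section 3 contains the convergence analysis, and Section 4 gives two examples.

Given data $(x_i,y_i)\in R^m\times R$, $i=1,\dots,n$, and a model $f(x;\beta)$ with $\beta\in R^p$, the ODR problem is

$$
\min_{\beta,\delta}\ \sum_{i=1}^n w_i^2\left[(f(x_i+\delta_i;\beta)-y_i)^2+\delta_i^TD_i^2\delta_i\right], \tag{ODR}
$$

where $w_i>0$ and $D_i=\mathrm{diag}(D_{i1},\dots,D_{im})$ is positive. Let $R$ be the vector of residuals $f(x_i+\delta_i;\beta)-y_i$. Let $J$ and $V$ be its derivatives with respect to $\beta$ and $\delta$, and write $\eta$ for the vector of all unknowns.

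Boggs, Byrd and Schnabel [BogBS85, Theorem 3.5] analyze the weights $w_i=1$, $D_i=\sigma I$. They assume that at the solution $J_*$ has full column rank, $V_*$ has full row rank, and

$$
c_1=\gamma_2\left[\|J_*^+\|_2^2\,\|R_*\|_2+\left(1+\|J_*^+\|_2^2\|V_*\|_2^2\right)\|V_*^+\|_2\,\|\delta_*\|_2\right]<1, \tag{1.1}
$$

where $\gamma_2$ is a Euclidean Lipschitz constant for $R'$ at the solution. They prove that, for any $c\in(1,1/c_1)$ and a close enough start,

$$
\|\eta_{k+1}-\eta_*\|_2\le c\,(c_1+c_2\|\eta_k-\eta_*\|_2)\,\|\eta_k-\eta_*\|_2 ,
$$

with $c_2$ also free of $\sigma$. Their Corollary 3.6 makes this uniform over $\sigma\in(0,\infty)$.

That result varies one weight out of $n(m+1)$, and it excludes data at turning points of the curve. Moreover, $c_1$ can grow in proportion to $n$ at a fixed noise level. We improve it as follows.

- Theorem 3.4 gives a necessary and sufficient condition for uniform local convergence, for all data near an exact fit, over any set of positive diagonal weights. It also gives explicit constants and proves that the solution exists.
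- For the weight $\sigma$, the exact requirement on $V$ is that $[J\ V]$ have locally constant rank. If $f$ is analytic, convergence is uniform over all $n(m+1)$ weights at almost every point where $J$ has full column rank (Corollary 3.5).
- For the weight $\sigma$, under bounds on the derivatives, slopes and design, the radius, rate and admissible noise per measurement do not depend on $n$ (Corollary 3.5).
- For twice continuously differentiable models, with the rank condition holding on a compact set of solutions and bounded data, (1.1) is replaced by the exact spectral condition (Corollary 3.6).

Several bodies of earlier work are related to ours. Gulliksson, Söderkvist and Wedin [GulSW97] develop a Gauss-Newton method that admits arbitrarily large weights and study its local rate. Eriksson and Gulliksson [EriG04] treat rank-deficient constrained problems. Explicit convergence radii for a fixed residual function are given in [FerGO11], but when applied to a weighted problem they depend on the weights.

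For linear problems, the weighted pseudoinverses of a fixed matrix are bounded over all positive diagonal weights [Dik74], [Ste89], [Tod90]. One proof uses a formula going back to Jacobi [BenT90], which is also our starting point. The closest linear result is that of Wei [Wei05], who shows that stiffly weighted pseudoinverses are stable under perturbation exactly when certain row ranks are preserved (see also [Wei97]). Our rank condition and Lemmas 3.2 and 3.3 adapt his criterion to a Jacobian and an arbitrary set of weights. The probabilistic reading of Jacobi's formula and the second moment estimate in Proposition 2.3 come from volume sampling [AvrB13], [DerW17]. To our knowledge, the Lipschitz bound in Lemma 3.1, whose ODR constant is free of $n$ and $m$, and the resulting convergence theorems are new.

## 2. The Algorithm

It is convenient to regard (ODR) as a case of

$$
\min_\eta\ (F(\eta)-z)^TW(F(\eta)-z). \tag{2.1}
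$$

Here $U\subset R^d$ is open, $F:U\to R^N$ has a locally Lipschitz Jacobian $A=F'$, and $W=\mathrm{diag}(W_1,\dots,W_N)$ is positive. Wherever $A$ has full column rank, put

$$
M=A^TWA,\qquad X=M^{-1}A^TW,\qquad \Phi(\eta)=\eta-X(\eta)(F(\eta)-z).
$$

The Gauss-Newton method is $\eta_{k+1}=\Phi(\eta_k)$. Its fixed points are the stationary points of (2.1). Throughout, $\|\cdot\|$ denotes the $\ell_\infty$ vector norm or the induced matrix norm, which is the largest absolute row sum.

To obtain (ODR), let $\xi_i=x_i+\delta_i$ and $\eta=(\beta,\xi_1,\dots,\xi_n)$. This translation does not alter the iteration. Index the rows by $(i,j)$ with $0\le j\le m$, and set, for $j\geq1$,

$$
F_{i0}=f(\xi_i;\beta),\quad z_{i0}=y_i,\quad W_{i0}=w_i^2,\qquad
F_{ij}=\xi_{ij},\quad z_{ij}=x_{ij},\quad W_{ij}=w_i^2D_{ij}^2 .
$$

Every positive diagonal $W$ arises in this way. Up to the order of the rows,

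$$
A=\begin{pmatrix}J&V\\0&I\end{pmatrix},
$$

so $A$ has full column rank exactly when $J$ does. We write $J_i$ for row $i$ of $J$. We write $V_i=(v_{i1},\dots,v_{im})$ for the gradient of $f(\xi_i;\beta)$ in $\xi_i$, and we put $v_{i0}=1$. The weight matrix with $w_i=1$ and $D_i=\sigma I$ is denoted $W_\sigma$.

We now return to a general $F$. For a set $S$ of $d$ rows, let $A_S$ be the corresponding square submatrix, $\Delta_S=\det A_S$, and $W_S=\prod_{k\in S}W_k$. Call $S$ a *basis* if $\Delta_S\ne0$. For a basis, let $X_S=A_S^{-1}E_S$, where $E_S$ selects the entries in $S$. Choose a basis at random with probability

$$
\pi_S=W_S\Delta_S^2/\det M,
$$

and let $\mathbb E$ denote the expectation. The $\pi_S$ sum to one by the Cauchy-Binet formula.

**Proposition 2.1** (Jacobi; see [BenT90])**.** *If $A$ has full column rank, then*

$$
X=\frac{\sum_S W_S\,\Delta_S\,\mathrm{adj}(A_S)E_S}{\sum_SW_S\,\Delta_S^2}=\mathbb E\,X_S. \tag{2.2}
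$$

**Proof.** By Cramer's rule, $(Xr)_a=\det(A^TW\tilde A)/\det(A^TWA)$, where $\tilde A$ is $A$ with column $a$ replaced by $r$. Expand both determinants by Cauchy-Binet. ∎

Let $\chi_a$ be the $\ell_1$ norm of row $a$ of the random matrix $X_S$. Our estimates are expressed in terms of

$$
h(\eta,W)=\max\left\{1,\ \max_a\,(\mathbb E\chi_a^2)^{1/2}\right\}.
$$

By (2.2), $\|X\|\le h$. The next two propositions describe the random basis and bound $h$ for (ODR). Put

$$
\omega_i=\Big(\sum_{j=0}^m v_{ij}^2/W_{ij}\Big)^{-1},\qquad q_{ij}=\omega_iv_{ij}^2/W_{ij},\qquad \Omega=\mathrm{diag}(\omega_i),
$$

and call the rows $(i,0),\dots,(i,m)$ *block $i$*.

**Proposition 2.2.** *For (ODR), a basis contains all rows of the blocks in a set $T$ of $p$ indices, and omits exactly one row $(i,j(i))$ from each block $i\notin T$. For such a set of rows,*

$$
|\Delta_S|=|\det J_T|\prod_{i\notin T}|v_{i,j(i)}|. \tag{2.3}
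$$

*The probability of $T$ is proportional to $(\det J_T)^2\prod_{i\in T}\omega_i$. Given $T$, the indices $j(i)$ are independent, and $j(i)=j$ with probability $q_{ij}$.*

*The rows of $X_S$ belonging to $\beta$ and $\xi_i$ depend only on $T$ and, if $i\notin T$, on $j(i)$. They vanish outside the blocks in $T\cup\{i\}$.*

**Proof.** The $m$ columns belonging to $\xi_i$ vanish outside block $i$. A basis therefore contains at least $m$ rows of every block, and $d=p+nm$ gives the stated form.

The system $A_S(s,t)=E_Sr$, with $s$ the $\beta$ part, is solved in three stages:

$$
\begin{aligned}
t_{ij}&=r_{ij} &&\text{if }(i,j)\in S,\ j\ge1,\\
J_ls&=r_{l0}-V_lt_l &&\text{for }l\in T,\\
v_{ij}t_{ij}&=r_{i0}-J_is-\sum_{j'\ge1,\ j'\ne j}v_{ij'}t_{ij'} &&\text{if }(i,j)\notin S,\ j\ge1.
\end{aligned}\tag{2.4}
$$

This block triangular form gives (2.3) and the last assertions. It also shows that $\pi_S$ is proportional to

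$$
(\det J_T)^2\prod_{i\notin T}\frac{v_{i,j(i)}^2}{W_{i,j(i)}}=(\det J_T)^2\prod_{i\notin T}\frac{q_{i,j(i)}}{\omega_i}.
$$

Since $\sum_jq_{ij}=1$, the distribution is as stated. ∎

**Proposition 2.3.** *For (ODR), let $J$ have full column rank. Let $b\ge1+\max_i\|\nabla f(\xi_i;\beta)\|_1$, where the gradient is in all $m+p$ arguments. Suppose that $\omega_i/W_{ij}\le\kappa^2$ whenever $j\ge1$ and $v_{ij}\ne0$. Then*

$$
h^2\le b^2(1+b^2\kappa^2)\ \mathbb E\|J_T^{-1}\|^2, \tag{2.5}
$$

$$
\mathbb E\|J_T^{-1}\|^2\le p\,\Big(\sum_i\omega_i\Big)\,\mathrm{tr}\,(J^T\Omega J)^{-1}. \tag{2.6}
$$

**Proof.** Put $\mu_T=b\|J_T^{-1}\|$. Since $\|J_T\|\le b$, we have $\mu_T\ge1$. For $\|r\|\le1$, the three stages of (2.4) give, respectively,

$$
|t_{ij}|\le1,\qquad \|s\|\le\mu_T,\qquad |t_{ij}|\le b\mu_T/|v_{ij}|.
$$

Given $T$, the third case has probability at most $q_{ij}\le\kappa^2v_{ij}^2$. Hence $\mathbb E\chi_a^2\le(1+b^2\kappa^2)\mathbb E\mu_T^2$ for every $a$, which proves (2.5).

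For (2.6), use $\|J_T^{-1}\|^2\le p\|J_T^{-1}\|_F^2$. Write $\omega_T=\prod_{i\in T}\omega_i$, and let $J^{(a)}$ be $J$ without column $a$. Expanding the adjugate into minors and applying Cauchy-Binet, we get

$$
\begin{aligned}
\det(J^T\Omega J)\ \mathbb E\|J_T^{-1}\|_F^2
&\le\sum_{|T|=p}\omega_T\|\mathrm{adj}\,J_T\|_F^2\\
&\le\Big(\sum_i\omega_i\Big)\sum_{a=1}^p\ \sum_{|T'|=p-1}\omega_{T'}\big(\det J^{(a)}_{T'}\big)^2\\
&=\Big(\sum_i\omega_i\Big)\,\mathrm{tr}\,\mathrm{adj}(J^T\Omega J).
\end{aligned}
$$

Dividing by the determinant gives (2.6). ∎

Since $q_{ij}\le1$, the largest $1/|v_{ij}|$ over the nonzero slopes is an admissible $\kappa$ for every $W$. Thus (2.5) also yields a bound on $h$ that contains no weights, on replacing the expectation by the maximum over nonsingular $J_T$.

## 3. Local Convergence Analysis

Fix a nonempty set $\mathcal W$ of positive diagonal matrices. A nonempty proper set $I$ of rows is *dominant* if

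$$
\sup_{W\in\mathcal W}\ \frac{\min_{k\in I}W_k}{\max_{k\notin I}W_k}=\infty. \tag{3.1}
$$

The *rank condition* holds at $\eta^\circ$ if $A(\eta^\circ)$ has full column rank and, for every dominant $I$, the submatrix $A_I(\eta)$ has constant rank near $\eta^\circ$.

We call the Gauss-Newton method *uniformly convergent at $\eta^\circ$ over $\mathcal W$* if there are a ball $B$ centered at $\eta^\circ$ and an $\epsilon>0$ with the following property. For every $W\in\mathcal W$ and every $z$ with $\|z-F(\eta^\circ)\|\le\epsilon$, the iterates from any start in $B$ are defined, remain in $B$, and converge. One may think of $\eta^\circ$ as the true parameters and abscissae, and of $\epsilon$ as the noise level.

Lemma 3.1 bounds the variation of $X$ in terms of $h$, and it is the source of the independence of $n$. Lemmas 3.2 and 3.3 relate the boundedness of $h$ and $X$ to the rank condition. Theorem 3.4 combines the three. We set

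$$
\nu=9p\ \text{ for (ODR)},\qquad \nu=3d\ \text{ for general }F.
$$

**Lemma 3.1.** *Fix $W$. Suppose that, on a convex set $B\subset U$, the matrix $A$ has full column rank, $h\le H$, and*

$$
\|A(\eta)-A(\eta')\|\le\gamma\|\eta-\eta'\|. \tag{3.2}
$$

*Then $\|X(\eta)-X(\eta')\|\le\nu\gamma H^2\|\eta-\eta'\|$ on $B$.*

For (ODR), any Lipschitz constant of $\nabla f$ from $\ell_\infty$ to $\ell_1$ serves as $\gamma$, regardless of $n$.

**Proof.** Parametrize the segment from $\eta'$ to $\eta$ by $[0,1]$, and denote derivatives along it by a dot. The functions $A$, $\Delta_S$ and $X$ are Lipschitz on the segment. Almost everywhere, $\|\dot A\|\le g:=\gamma\|\eta-\eta'\|$. It suffices to prove that $\|\dot X\|\le\nu gH^2$ almost everywhere.

A zero of $\Delta_S$ at which $\dot\Delta_S\ne0$ is isolated, so there are only countably many such zeros. At almost every point, therefore, the sets with $\Delta_S=0$ contribute nothing to the two sums in (2.2) or to their derivatives. For a basis, let

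$$
\tau=\dot\Delta_S/\Delta_S=\mathrm{tr}(X_S\dot A).
$$

Then $\dot\pi_S=2\pi_S(\tau-\mathbb E\tau)$ and $\dot X_S=-X_S\dot AX_S$, so that

$$
\dot X=2\,\mathbb E[(\tau-\mathbb E\tau)X_S]-\mathbb E[X_S\dot AX_S]. \tag{3.3}
$$

We bound the $\ell_1$ norm of row $a$ of each term. For a random variable $Y$, write $|Y|_2=(\mathbb EY^2)^{1/2}$.

*General $F$.* We have $|\tau|\le g\sum_c\chi_c$, so $|\tau|_2\le dgH$. By Cauchy-Schwarz, the first term contributes at most $2dgH^2$. The second contributes at most $g\,\mathbb E[\chi_a\max_c\chi_c]\le\sqrt d\,gH^2$. The sum is at most $3dgH^2$.

*(ODR), first term.* Choose $i$ so that row $a$ belongs to $\beta$ or to $\xi_i$. By (2.3),

$$
\tau=\tau_0+\sum_{l=1}^n\tau_l,\qquad \tau_0=\mathrm{tr}(J_T^{-1}\dot J_T),
$$

where $\tau_l=\dot v_{l,j(l)}/v_{l,j(l)}$ for $l\notin T$ and $\tau_l=0$ for $l\in T$.

By (2.4), $J_T^{-1}$ is a submatrix of the $\beta$ rows of $X_S$. Also, when $j(l)=j\ge1$, the number $1/v_{lj}$ is an entry of the row belonging to $\xi_{lj}$. Consequently

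$$
|\tau_0|\le g\sum_{c\le p}\chi_c,\qquad |\tau_l|\le\sum_{j\ge1}|\dot v_{lj}|\,\chi_{\xi_{lj}} .
$$

It follows that $|\tau_0|_2\le pgH$ and $|\tau_l|_2\le gH$.

Let $\mathcal G$ be the information consisting of $T$ and, if $i\notin T$, of $j(i)$. Row $a$ of $X_S$ is determined by $\mathcal G$. In that row of the first term of (3.3), we may therefore replace $\tau$ by $\mathbb E[\tau\mid\mathcal G]$. By Proposition 2.2,

$$
\mathbb E[\tau\mid\mathcal G]=\tau_0+\tau_i+Y,\qquad Y=\sum_{l\ne i}\theta_l\,1_{\{l\notin T\}},\qquad \theta_l=\sum_{j:\,v_{lj}\ne0}q_{lj}\frac{\dot v_{lj}}{v_{lj}}.
$$

Let $P_l$ be the probability that $l\in T$, so that $\sum_lP_l=p$. Jensen's inequality gives

$$
\theta_l^2(1-P_l)\le\mathbb E\tau_l^2\le g^2H^2 .
$$

Let $T'$ be an independent copy of $T$, and let $Y'$ be the corresponding copy of $Y$. The symmetric difference $T\triangle T'$ has at most $2p$ elements, and it contains $l$ with probability $2P_l(1-P_l)$. Hence

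$$
\mathrm{Var}\,Y=\tfrac12\mathbb E(Y-Y')^2\le p\ \mathbb E\sum_{l\in T\triangle T'}\theta_l^2=2p\sum_l\theta_l^2P_l(1-P_l)\le2p^2g^2H^2 .
$$

The standard deviation of $\mathbb E[\tau\mid\mathcal G]$ is thus at most $(p+1+\sqrt2\,p)gH$. By Cauchy-Schwarz, the first term contributes at most $2(p+1+\sqrt2\,p)gH^2$.

*(ODR), second term.* Only the rows $(l,0)$ of $\dot A$ can be nonzero. Row $(l,0)$ of $\dot AX_S$ has $\ell_1$ norm at most

$$
\zeta_l=\sum_c|\dot A_{(l,0),c}|\,\chi_c .
$$

For the fixed index $i$ we have $|\zeta_i|_2\le gH$. For $l\in T$ we have $\chi_{\xi_{lj}}=1$ for all $j$, so $\zeta_l^2\le g^2(1+\sum_{c\le p}\chi_c^2)$. Since $H\ge1$,

$$
\mathbb E\max_{l\in T\cup\{i\}}\zeta_l^2\le(p+2)g^2H^2 .
$$

Row $a$ of $X_S$ vanishes outside the blocks in $T\cup\{i\}$. The second term therefore contributes at most

$$
\mathbb E\Big[\chi_a\max_{l\in T\cup\{i\}}\zeta_l\Big]\le\sqrt{p+2}\,gH^2 .
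$$

Finally, $2(p+1+\sqrt2\,p)+\sqrt{p+2}\le9p$ for $p\ge1$. ∎

The next two proofs share one observation. Given $W$, number the rows so that $W_1\ge\dots\ge W_N$, and let $I_k=\{1,\dots,k\}$. Then

$$
W_S=W_N^{\,d}\prod_{k<N}(W_k/W_{k+1})^{|S\cap I_k|}. \tag{3.4}
$$

Every basis at $\eta$ satisfies $|S\cap I_k|\le\mathrm{rank}\,A_{I_k}(\eta)$. Equality holds for all $k$ for the *greedy basis*, which is obtained by scanning the rows in order and keeping each one that is independent of those already kept.

**Lemma 3.2.** *Suppose that the rank condition holds at $\eta^\circ$. Then there is a closed ball $B$ centered at $\eta^\circ$ such that $A$ has full column rank on $B$ and $h$ is bounded on $B\times\mathcal W$. If $F$ is twice continuously differentiable, the functions $X(\cdot)$, $W\in\mathcal W$, have uniformly bounded and equicontinuous derivatives on $B$.*

**Proof.** Choose $B$ so that the dominant sets have constant rank on $B$ and every basis at $\eta^\circ$ remains a basis on $B$. The minors of these bases are then at least some $\Delta>0$ in absolute value on $B$. Let $L\ge1$ bound the suprema (3.1) of the finitely many sets that are not dominant.

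Fix $W\in\mathcal W$, and let $S^\circ$ be its greedy basis at $\eta^\circ$. Let $S$ be a basis at some point of $B$. If $I_k$ is dominant, then $|S\cap I_k|\le|S^\circ\cap I_k|$. If it is not, then $1\le W_k/W_{k+1}\le L$. By (3.4),

$$
W_S/W_{S^\circ}\le L^{dN}. \tag{3.5}
$$

Since $\det M\ge W_{S^\circ}\Delta^2$ on $B$, we obtain

$$
\mathbb E\chi_a^2\le L^{dN}\Delta^{-2}\sum_S\|\mathrm{adj}\,A_S\|^2 .
$$

The right side is bounded on $B$ and does not involve $W$.

For the last assertion, divide both sums in (2.2) by $W_{S^\circ}$, and discard the sets $S$ that are nowhere bases on $B$. By (3.5), the numerator and denominator become linear combinations, with bounded coefficients, of finitely many fixed continuously differentiable functions. The denominator is at least $\Delta^2$. The quotient rule completes the proof. ∎

**Lemma 3.3.** *Suppose that $A(\eta^\circ)$ has full column rank and that $X$ is bounded on $B\times\mathcal W$ for some ball $B$ centered at $\eta^\circ$. Then the rank condition holds at $\eta^\circ$.*

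**Proof.** Shrink $B$ so that $A$ is Lipschitz on $B$ and $\mathrm{rank}\,A_I(\eta)\ge\mathrm{rank}\,A_I(\eta^\circ)$ for all $I$ and all $\eta\in B$. Along a segment, the derivative of $\log\det M$ is $2\,\mathrm{tr}(X\dot A)$ almost everywhere. Hence there is a constant $C$ with

$$
\det M(\eta)\le C\det M(\eta^\circ)\qquad\text{for all }\eta\in B,\ W\in\mathcal W. \tag{3.6}
$$

Suppose that $\mathrm{rank}\,A_I(\eta)>\mathrm{rank}\,A_I(\eta^\circ)$ for some dominant $I$ and some $\eta\in B$. Choose $W\in\mathcal W$ for which the ratio in (3.1) has a value $G>1$. Then $I$ is one of the sets $I_k$. By (3.4), the greedy basis $S$ at $\eta$ satisfies $W_S\ge GW_{S'}$ for every basis $S'$ at $\eta^\circ$. Therefore

$$
\frac{\det M(\eta)}{\det M(\eta^\circ)}\ge G\,\frac{\min\{\Delta_S(\eta)^2:\ \Delta_S(\eta)\ne0\}}{\sum_{S'}\Delta_{S'}(\eta^\circ)^2}.
$$

The last fraction does not depend on $W$, and $G$ can be arbitrarily large. This contradicts (3.6). ∎

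**Theorem 3.4.** *Let $F$ have a locally Lipschitz Jacobian, and let $A(\eta^\circ)$ have full column rank. The Gauss-Newton method is uniformly convergent at $\eta^\circ$ over $\mathcal W$ if and only if the rank condition holds at $\eta^\circ$. More precisely, the following statements hold.*

*(a) Let $B=\{\eta:\|\eta-\eta^\circ\|\le\varrho\}\subset U$. Suppose that on $B$ the matrix $A$ has full column rank, $\|A\|\le b$, (3.2) holds, and $h\le H$ for all $W\in\mathcal W$. Under the rank condition, such constants exist for all small $\varrho$. For every $W\in\mathcal W$, every $z$, every stationary point $\eta_*\in B$ and every $\eta\in B$,*

$$
\|\Phi(\eta)-\eta_*\|\le\Big(\nu\gamma H^2\|F(\eta_*)-z\|+\tfrac12\gamma H\|\eta-\eta_*\|\Big)\|\eta-\eta_*\|. \tag{3.7}
$$

*(b) Suppose in addition that $\|z-F(\eta^\circ)\|\le\epsilon$, where*

$$
3\gamma H\varrho\le1,\qquad 6H\epsilon\le\varrho,\qquad 4\nu\gamma H^2(1+2bH)\,\epsilon\le1. \tag{3.8}
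$$

*Then for each $W\in\mathcal W$, problem (2.1) has exactly one stationary point $\eta_*$ in $B$. It minimizes the objective over $B$ and satisfies $\|\eta_*-\eta^\circ\|\le2H\epsilon$. From every $\eta_0\in B$ the iterates remain in $B$, and*

$$
\|\eta_{k+1}-\eta_*\|\le\tfrac12\|\eta_k-\eta_*\|.
$$

*(c) If the rank condition fails, there are points $\eta^{(k)}\to\eta^\circ$ and weights $W^{(k)}\in\mathcal W$ with the following property. For every $z$ outside a proper affine subspace of $R^N$, the length of the Gauss-Newton step from $\eta^{(k)}$ with weights $W^{(k)}$ tends to infinity.*

**Proof.** The existence of the constants in (a) follows from Lemma 3.2. Because $XA=I$, for $\eta,\eta'\in B$ we have

$$
\Phi(\eta)-\eta'=X(\eta)\big[F(\eta')-F(\eta)-A(\eta)(\eta'-\eta)\big]-X(\eta)\big(F(\eta')-z\big). \tag{3.9}
$$

The first term has norm at most $\frac12\gamma H\|\eta-\eta'\|^2$. Take $\eta'=\eta_*$. Stationarity gives $X(\eta_*)(F(\eta_*)-z)=0$, so in the second term we may replace $X(\eta)$ by $X(\eta)-X(\eta_*)$. Lemma 3.1 now gives (3.7).

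For (b), take $\eta'=\eta^\circ$ in (3.9). This gives

$$
\|\Phi(\eta)-\eta^\circ\|\le\tfrac12\gamma H\|\eta-\eta^\circ\|^2+H\epsilon .
$$

By (3.8), $\Phi$ maps the ball of radius $2H\epsilon\le\varrho/3$ about $\eta^\circ$ into itself. Brouwer's theorem provides a fixed point $\eta_*$ in that ball, and $\|F(\eta_*)-z\|\le(1+2bH)\epsilon$.

For $\eta\in B$ we have $\|\eta-\eta_*\|\le4\varrho/3$. The factor in parentheses in (3.7) is therefore at most $\frac14+\frac29<\frac12$. It follows that $\|\Phi(\eta)-\eta^\circ\|\le2\varrho/3+\varrho/3$, so $\Phi(B)\subset B$. This proves the convergence and the uniqueness of the stationary point.

Let $\hat\eta$ minimize the objective over $B$. The direction $\Phi(\hat\eta)-\hat\eta$ is feasible, because $B$ is convex and invariant. It is a strict descent direction unless $\hat\eta$ is stationary. Hence $\hat\eta=\eta_*$.

For (c), Lemma 3.3 provides $\eta^{(k)}\to\eta^\circ$ and $W^{(k)}\in\mathcal W$ for which the corresponding matrices $X^{(k)}$ have norms tending to infinity. Pass to a subsequence along which $X^{(k)}/\|X^{(k)}\|\to Z\ne0$. If $Z(F(\eta^\circ)-z)\ne0$, then

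$$
\|X^{(k)}(F(\eta^{(k)})-z)\|\to\infty .
$$

It remains to prove the equivalence. Under the rank condition, (3.8) holds if we choose first $\varrho$ and then $\epsilon$ small enough. Conversely, a proper affine subspace contains no ball, so (c) excludes uniform convergence. ∎

In (ODR), the customary start $\delta=0$ belongs to $B$ whenever $\|\beta_0-\beta^\circ\|\le\varrho$. We now apply the theorem to the two weight families of most interest.

**Corollary 3.5.** *Consider (ODR) with $\nabla f$ locally Lipschitz and $J(\eta^\circ)$ of full column rank.*

*(i) The method is uniformly convergent at $\eta^\circ$ over $\{W_\sigma:\sigma>0\}$ if and only if $[J\ V]$ has constant rank near $\eta^\circ$. This is so if the rows $J_i$ at the points with $V_i=0$ are linearly independent at $\eta^\circ$.*

*(ii) Let $\Sigma\subset(0,\infty)$ be nonempty. Suppose that on $B$ the bound (3.2) holds, $J$ has full column rank, and, for all $i$ and all $\sigma\in\Sigma$,*

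$$
1+\|\nabla f(\xi_i;\beta)\|_1\le b,\qquad \sigma^2+\|V_i\|_2^2\ge\kappa^{-2},\qquad \mathrm{tr}\,(J^TJ/n)^{-1}\le\Lambda^2 .
$$

*Then parts (a) and (b) of Theorem 3.4 apply to $\{W_\sigma:\sigma\in\Sigma\}$ with*

$$
\nu=9p,\qquad H=\sqrt p\;b\,(1+b^2\kappa^2)\,\Lambda .
$$

*In particular, none of $n$, $m$ and $\sigma$ enters the constants in (3.7) or (3.8).*

*(iii) The method is uniformly convergent at $\eta^\circ$ over all positive $w_i$ and $D_i$ if and only if every product (2.3) that vanishes at $\eta^\circ$ vanishes throughout a neighborhood of $\eta^\circ$. This holds on an open dense subset of the set where $J$ has full column rank. If $f$ is real analytic, it holds almost everywhere in that set.*

**Proof.** In (i) there are two dominant sets: the rows of $[J\ V]$, and the rows of the constant matrix $[0\ I]$. A relation $\lambda^T[J\ V]=0$ forces $\lambda_i=0$ whenever $V_i\ne0$. The independence hypothesis therefore gives $[J\ V]$ full row rank, which persists nearby.

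In (ii) we have $\omega_i=\sigma^2/(\sigma^2+\|V_i\|_2^2)$. Hence $\omega_i/W_{ij}\le\kappa^2$ for $j\ge1$, and

$$
\max_i\omega_i/\min_i\omega_i\le1+b^2\kappa^2 .
$$

The right side of (2.6) is thus at most $p(1+b^2\kappa^2)\Lambda^2$, and (2.5) gives $h\le H$. Also $\|A\|\le b$.

In (iii) every nonempty proper set is dominant. Since $\mathrm{rank}\,A_I$ is the maximum of $|S\cap I|$ over the bases, the rank condition says that the collection of bases is locally constant. This fails exactly on the boundaries of the zero sets of the finitely many continuous functions $\Delta_S$. Those boundaries are closed and nowhere dense. On a connected open set, an analytic function either vanishes identically or has a zero set of measure zero, which gives the last assertion. ∎

In (ii), all $\sigma>0$ are allowed if the slopes are bounded away from zero. Any number of turning points is allowed if $\sigma$ is bounded away from zero.

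We next remove the restriction to small residuals. At a stationary point $\eta_*$ of a twice continuously differentiable problem, put

$$
Q=\sum_kW_k\,(F_k(\eta_*)-z_k)\,\nabla^2F_k(\eta_*),\qquad K=-M^{-1}Q .
$$

Then $\Phi'(\eta_*)=K$, and $2(M+Q)$ is the Hessian of (2.1). For one fixed problem, it is classical that the spectral radius $\rho(K)$ governs local convergence [OrtR70, Chapter 10]. Under the rank condition the same is true uniformly in the weights.

**Corollary 3.6.** *Let $F$ be twice continuously differentiable, and let the rank condition hold at every point of a compact set $\mathcal K\subset U$. Let $\mathcal P$ be a nonempty set of triples $(W,z,\eta_*)$ such that $W\in\mathcal W$, $z$ lies in a fixed bounded set, and $\eta_*\in\mathcal K$ is stationary. Put $q_*=\sup_{\mathcal P}\rho(K)$.*

*(i) If $q_*<q<1$, there are $C,\varrho>0$ such that, for every triple in $\mathcal P$,*

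$$
\|\eta_k-\eta_*\|\le Cq^k\|\eta_0-\eta_*\|\qquad\text{for all }k,\text{ whenever }\|\eta_0-\eta_*\|\le\varrho. \tag{3.10}
$$

*No bound of this form holds with $q<q_*$.*

*(ii) Suppose that $M+Q\succeq\mu M$ on $\mathcal P$ for some $\mu>0$. Then there is a single step length $\alpha\in(0,1]$ for which the iteration $\eta_{k+1}=\eta_k+\alpha(\Phi(\eta_k)-\eta_k)$ satisfies (3.10) with some $q<1$.*

**Proof.** Cover $\mathcal K$ by the interiors of finitely many balls from Lemma 3.2. The derivatives $\Phi'$ are then uniformly bounded and equicontinuous near $\mathcal K$. In particular, the matrices $K$ lie in a compact set of matrices of spectral radius at most $q_*$.

Fix $q'\in(q_*,q)$. The resolvents of these matrices are uniformly bounded on the circle of radius $q'$. Cauchy's formula gives $\|K^k\|\le C(q')^k$, with one constant $C\ge1$. The norm

$$
|e|_K=\sup_{k\ge0}\,(q')^{-k}\|K^ke\|
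$$

satisfies $\|e\|\le|e|_K\le C\|e\|$ and $|Ke|_K\le q'|e|_K$.

By equicontinuity, there is a single $\varrho'>0$ such that

$$
\|\Phi(\eta_*+e)-\eta_*-Ke\|\le\frac{q-q'}{C}\|e\|\qquad\text{for }\|e\|\le\varrho'.
$$

For such $e$ we get $|\Phi(\eta_*+e)-\eta_*|_K\le q|e|_K$. Induction gives (3.10) with $\varrho=\varrho'/C$.

Conversely, differentiating the $k$th iterate of $\Phi$ at $\eta_*$ shows that (3.10) implies $\|K^k\|\le Cq^k$. Hence $\rho(K)\le q$.

In (ii), the eigenvalues of $I-K=M^{-1}(M+Q)$ are real and lie in $[\mu,\bar\mu]$, where $\bar\mu=\max\{1,\sup_{\mathcal P}\|I-K\|\}$ is finite. Take $\alpha=1/\bar\mu$. The derivative $I-\alpha(I-K)$ of the damped map then has its spectrum in $[0,1-\alpha\mu]$, and the proof of (i) applies to that map. ∎

The setting of [BogBS85], with an arbitrary function $R$, is the case $F=(R,\delta)$, $z=0$. Suppose that $R$ is twice continuously differentiable and that the solutions stay in a compact subset of $U$. The uniform bounds on $J^+$ and $V^+$ assumed there imply the rank condition on the closure of the set of solutions. Inequality (3.10) of that paper gives

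$$
\rho(K)\le\gamma_2\|M^{-1}\|_2\|R_*\|_2\le c_1 .
$$

Thus, in this setting, Corollary 3.6 replaces $c_1$ by the best possible uniform rate.

## 4. Examples

The first example shows the gain in the dependence on $n$. The second shows what happens at turning points.

**Example 1.** Consider the model $f(x;\beta)=\beta_1/(x-\beta_2)$, which is also used in [BogBS85]. Take $\beta^\circ=(1,1)$ and $\xi_i^\circ=2+i/n$, with $n\ge3$. Below, $c$ and $C$ denote positive absolute constants.

On the ball of radius $1/20$ about $\eta^\circ$, the numbers $u_i=1/(\xi_i-\beta_2)$ lie in $[0.4,1.2]$, and

$$
V_i=-\beta_1u_i^2,\qquad \det J_{\{i,l\}}=\beta_1u_i^2u_l^2(\xi_i-\xi_l).
$$

Thus $b$, $\gamma$ and $\kappa$ can be taken to be absolute constants. At least $cn^2$ pairs have $|i-l|\ge n/4$, and these pairs satisfy $|\xi_i-\xi_l|\ge3/20$. Hence $\det J^TJ\ge cn^2$, while $\mathrm{tr}\,J^TJ\le Cn$. Since $J^TJ$ is $2\times2$, this bounds $\Lambda$.

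Corollary 3.5(ii) now gives absolute constants $\varrho$ and $\epsilon$ such that the error is at least halved at every step. This holds for all $n$, all $\sigma$, all starts within $\varrho$ of $\eta^\circ$, and all data with errors at most $\epsilon$ per measurement.

Condition (1.1) fails for some of these data. Let $\lambda$ be a vertex of the polytope $\{J^T\lambda=0,\ \|\lambda\|\le1\}$, with the matrices evaluated at $\eta^\circ$. At least $n-2$ entries of $\lambda$ equal $\pm1$. Take $\sigma=1$ and

$$
z=F(\eta^\circ)-t\,(\lambda,\,-V^T\lambda),
$$

where $t>0$ is an absolute constant small enough that the errors are at most $\epsilon$. Then $\eta_*=\eta^\circ$ and $\|\delta_*\|_2\ge c\sqrt n$. Also $\|V_*^+\|_2\ge c$ and

$$
\gamma_2\ge\|\partial^2R/\partial\beta_2^2\|_2\ge c\sqrt n .
$$

Therefore $c_1\ge cn$, although the iteration contracts by a factor of at most $1/2$.

The $\xi_i^\circ$ are distinct, so Corollary 3.5(iii) applies as well. For each $n$, convergence is uniform over all $2n$ weights.

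**Example 2.** Let $f(x;\beta)=\beta+\cos x$, with $n=2$ and $\beta^\circ=0$.

If $\xi^\circ=(0,\pi/2)$, then $V$ is singular and the theorem of [BogBS85] does not apply at $\eta^\circ$. However, $[J\ V]$ has rank two, so convergence is uniform in $\sigma$.

If $\xi^\circ=(0,\pi)$, then $[J\ V]$ has rank one at $\eta^\circ$ and rank two at points arbitrarily close to it. The rank condition fails. Take the data $x=(0,\pi)$ and $y=(1+\epsilon,-1-\epsilon)$, with $\epsilon>0$. At every $\eta$ we have $R_2-R_1\ge2\epsilon$, so the objective is at least $2\epsilon^2$. For every $\sigma$, equality holds only at $\eta^\circ$, which is thus the unique global minimizer. At that point

$$
M=\mathrm{diag}(2,\sigma^2,\sigma^2),\qquad Q=\mathrm{diag}(0,\epsilon,\epsilon),\qquad \rho(K)=\epsilon/\sigma^2 .
$$

However small the noise, the global minimizer is an unstable fixed point once $\sigma^2<\epsilon$.

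In this example we may take $\gamma=1$, $b=3$ and $\kappa=1/\sigma$, and $J_T=1$. For $\sigma\le1$, (2.5) then allows $H^2=90/\sigma^2$, so that

$$
\rho(K)=\gamma H^2\|F(\eta_*)-z\|/90 .
$$

Letting $\sigma\to0$ shows that the power $H^2$ in (3.7) cannot be lowered.

In summary, the rank condition decides whether local Gauss-Newton convergence is uniform over a given set of diagonal weights, and $h$ supplies the constants. The results are local and concern the Gauss-Newton iteration itself, without a trust region acceptance test. Independence of $n$ is proved when $b$, $\gamma$ and $H$ are bounded independently of $n$, as in Corollary 3.5(ii). The constants in Corollary 3.5(iii) and Corollary 3.6 may depend on $n$.
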